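# The online backpropagation algorithm: convergence without bounded weights and the critical step-size exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online backpropagation is stochastic gradient descent applied to a neural network. Its classical convergence proofs assume either a Lipschitz gradient, which networks do not have, or bounded weights, which the algorithm does not ensure. We analyze the unmodified algorithm without these hypotheses, for networks with $K$ layers and bounded smooth activations. The Robbins–Monro conditions turn out to be insufficient. With step-sizes $ct^{-\alpha}$, $1/2<\alpha\le1$, the probability of convergence tends to one as $c\to0$ on every network with at most $K$ layers if and only if $\alpha\ge 1-1/(2K)$. For $\alpha=1$ convergence is almost sure at every depth, and no other exponent has this property. Convergence means that the loss has a limit, the weighted sum of squared gradients is finite, and the gradient vanishes in a parameter-dependent norm. This norm cannot be replaced by the Euclidean norm, even for one hidden unit. The analysis is built on the layer-wise bounds and local norms that Flynn introduced for duality structure gradient descent.

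## 1 Introduction

Online backpropagation [15] draws an example, computes the gradient $g(t)$ of its loss, and sets

$$w(t+1)=w(t)-\eta_t\,g(t). \tag{1}$$

The textbook rule for the step-sizes is that of Robbins and Monro [13]:

$$\sum_t\eta_t=\infty,\qquad \sum_t\eta_t^2<\infty. \tag{2}$$

For $\eta_t=ct^{-\alpha}$ it allows any $\alpha\in(1/2,1]$. Suppose the expected loss $f\ge0$ has a Lipschitz gradient and the noise has bounded variance. Then (2) implies that, almost surely, $f(w(t))$ converges, $\sum_t\eta_t\|\nabla f(w(t))\|^2<\infty$, and $\nabla f(w(t))\to0$ [1, 2].

Both hypotheses can fail once there is a hidden layer [5]. Analyses that do apply to networks, beginning with White's in 1989 [16], set aside the runs on which the weights are unbounded. Such runs occur naturally, for instance when a sigmoid is trained to separate two classes. To our knowledge it has remained open whether (2) suffices on these runs and, if not, what should replace it.

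We answer this question for power-law step-sizes. The table summarizes the results for networks with at most $K\ge2$ layers and $1/2<\alpha\le 1$. Convergence is meant in the sense of Definition 3.3.

| Exponent | Result |
|---|---|
| $\alpha>1-1/(2^{K+1}-4)$, in particular $\alpha=1$ | Convergence almost surely, for every $c$ |
| $\alpha\ge 1-1/(2K)$ | Convergence with probability $1-O(c)$ |
| $\alpha<1-1/(2K)$ | On some network, $\sum\eta_t\Vert\nabla f\Vert^2=\infty$ with probability $1-O(c^2)$ |
| $\alpha<1-1/(2K-1)$ | On some network, the weighted mean of $\Vert\nabla f\Vert^2$ tends to infinity with probability $1-O(c^2)$ |

The argument has three parts.

**Layer-wise bounds and local norms.** Flynn [5] observed that the curvature of the loss within a layer is controlled by the weights of the later layers alone. He used these bounds to define a norm at each point of parameter space, in which both the curvature and the gradient noise are bounded. His algorithm moves one layer at a time. We add bounds on the mixed derivatives, so that the same geometry applies to (1), where all layers move together.

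**The effective step-size.** In a local norm $p(w)\|\cdot\|$, iteration (1) has step-size $\eta_tp(w(t))^2$, and it is this quantity that should be square summable. The triangular dependence between layers gives an unconditional bound on $p(w(t))$. A stopping time argument with Hardy's inequality gives the sharp bound.

**Networks that amplify their own noise.** In our lower bound, one part of the data rewards ever larger weights. Another part has noisy labels, and the growing weights amplify this noise by a factor whose exponent is proportional to the depth.

Our activations are bounded and twice differentiable, so rectified linear units are not covered.

### 1.1 Outline

Section 2 gives an example showing why a local norm is needed to state the result. Section 3 analyzes stochastic gradient descent in a family of norms. Section 4 applies this to networks (Theorems 4.3 and 4.4). Section 5 proves that the exponent is sharp (Theorem 5.1 and Corollary 5.2), and Section 6 is a discussion. The longer proofs are in the appendix.

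### 1.2 Related work

For one hidden layer, White [16] showed that backpropagation either approaches the stationary points or escapes to infinity. Patel, Zhang and Tian [11] obtained a similar alternative for general objectives under local assumptions. The analyses in [1, 2, 7] allow unbounded iterates but need a Lipschitz gradient. The results for networks in [18, 19], and for tame nonsmooth functions in [3], take boundedness of the weights as a hypothesis.

Boundedness can be enforced by changing the objective or the algorithm. This has been done with a weight penalty [20] and by clipping the output layer [12]. Those arguments pass from the output layer downwards, as does our proof of Theorem 4.3. Nguegnang, Bah, Rauhut and Terstiege [9] proved boundedness and convergence for deep linear networks with a regularized loss.

The closest work is that of Flynn [5] and of Mu and Klabjan [8]. Flynn bounds the time taken by his layer-wise algorithm to find a point that is nearly stationary in the local norm. He does not analyze (1) on networks, or decreasing step-sizes. Mu and Klabjan treat full-batch gradient descent for a wider class of activations. They control the growth of a polynomial smoothness constant and obtain $\min_{t\le T}\|\nabla f\|^2=O(T^{-1/K})$. Theorem 3.5 also rests on controlling such growth. In our setting the variance grows along with the curvature, and we prove a matching lower bound.

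**Notation.** The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm. Step-sizes are positive and deterministic, and so that it never vanishes we define the elapsed time as

$$S_t=1+\sum_{s<t}\eta_s .$$

If all $\eta_t\le1$, then $S_{t+1}\le2S_t$, and telescoping gives $\sum_t\eta_tS_t^{-2}\le2$. The initial point $w(1)$ is deterministic. We write $\mathbb E_t$ for expectation given the examples drawn before step $t$. The constant $C$ may change from line to line.

## 2 Motivating example

One might hope that suitable step-sizes restore the conclusion $\nabla f(w(t))\to0$. They do not. Consider the network

$$y=\tanh\big(v\tanh(ax_1+bx_2)\big) \tag{3}$$

with weights $(a,b,v)$ and loss $\frac12(y-1)^2$.

**Proposition 2.1.** *There is a distribution of inputs on $[-1,1]^2$ with the following property. Start from any $(a,b,v)\in(1,2)\times(\frac12,1)\times(4,5)$. Use any non-increasing step-sizes with $\sum\eta_t=\infty$ and $\sum\eta_t^2\le10^{-6}$. Then, with probability at least $0.9$,*

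$$\limsup_{t\to\infty}\|\nabla f(w(t))\|=\infty .$$

The proof is in Appendix A.1. The loss has infinitely many cliffs, similar to the walls described in [10]. Their heights are summable, but the weight $v$ grows and makes each cliff very steep by the time it is crossed. A statement about the gradient at all late times must therefore take the size of the weights into account.

## 3 Stochastic Gradient Descent in a Family of Norms

Let $p:\mathbb R^n\to[1,\infty)$ be continuous, and assign to the point $w$ the norm $\|u\|_w=p(w)\|u\|$. The dual norm of a gradient $g$ is then $\|g\|/p(w)$. Following [5], we state smoothness and noise conditions relative to these norms. Fix $L\ge1$.

**Assumption 3.1.** The function $f$ is nonnegative and $C^2$, with $|\nabla^2f(w)(u,u)|\le L\|u\|_w^2$. Also $p(w+u)\le Lp(w)$ whenever $\|u\|\le1$.

**Assumption 3.2.** At $w=w(t)$, the estimate $g(t)$ satisfies

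$$\mathbb E_t\,g(t)=\nabla f(w),\qquad \mathbb E_t\|g(t)\|^2\le Lp(w)^2f(w),\qquad \|g(t)\|\le Lp(w)^2 .$$

**Definition 3.3.** A run of (1) *converges* if

- (C1) $f(w(t))$ has a finite limit;
- (C2) $\sum_t\eta_t\|\nabla f(w(t))\|^2<\infty$;
- (C3) $\|\nabla f(w(t))\|/p(w(t))\to0$.

For constant $p$ these are the classical conclusions. Condition (C2) uses the Euclidean norm. When $\sum\eta_t=\infty$, it gives $\min_{t\le T}\|\nabla f(w(t))\|^2=O(1/S_T)$. Condition (C3) implies that every accumulation point is stationary.

Define the *effective step-size* $\theta_t$ by

$$P_t=\max_{s\le t}p(w(s)),\qquad \theta_t=\eta_tP_t^2 .$$

**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold, and let $\sum\eta_t=\infty$. Then the run converges almost surely on the event $\{\sum_t\theta_t^2<\infty\}$.*

The next theorem shows that this event is likely when $p$ has polynomial growth.

**Theorem 3.5.** *Suppose in addition that $p(w)\le L(1+\|w\|)^d$ for an integer $d\ge1$, and that*

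$$\eta_t\le\kappa\,S_t^{-(2d+1)}\quad\text{for all }t. \tag{4}$$

*Then, with probability at least $1-C\kappa$, the run converges and the sum in (C2) is at most $f(w(1))+1$. The constant $C$ depends only on $L$, $d$, $\|w(1)\|$ and $f(w(1))$.*

The proofs are in Appendices A.2 and A.3.

## 4 Application to Multi-Layer Networks

A network with $K\ge2$ layers has weight matrices $w=(w_1,\dots,w_K)$ of arbitrary compatible sizes. On input $x$ it computes

$$y^0=x,\qquad s^k=w_ky^{k-1},\qquad y^k=\sigma(s^k),$$

where $\sigma$ acts on each coordinate. Biases may be included by appending a constant coordinate to any $y^k$.

The loss on an example $(x,z)$ is $\ell(w)=J(s^K,z)$, and $f(w)=\mathbb E\,\ell(w)$. Examples are drawn independently from a fixed distribution, which may be uniform on a finite training set. The estimate $g(t)$ is $\nabla\ell(w(t))$ for the example drawn at step $t$.

### 4.1 Layer-wise bounds

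**Assumption 4.1.** There is a constant $B$ such that the following hold for all examples.

1. The activation $\sigma$ is $C^2$, and $|\sigma|$, $|\sigma'|$, $|\sigma''|$ and $\|x\|$ are at most $B$.
2. The function $J(\cdot,z)$ is nonnegative and $C^2$, with $J(0,z)\le B$, $\|\nabla^2J\|\le B$ and $\langle\nabla J(s,z),s\rangle\ge-B$.

For convex $J$, the last inequality follows from $J\ge0$ and $J(0,z)\le B$. The assumption thus covers softmax cross-entropy, and squared error with a linear output and bounded targets. For bounded targets it also covers $J=\frac12\|\sigma(s)-z\|^2$ whenever $s\sigma'(s)$ is bounded, as it is for the logistic function and $\tanh$.

Put

$$p_k(w)=\prod_{j>k}(1+\|w_j\|),\qquad p=p_1 .$$

The following proposition extends the diagonal bounds of [5] to the whole Hessian.

**Proposition 4.2.** *Under Assumption 4.1, every example satisfies*

$$\ell\le C(1+\|w_K\|)^2,\qquad \|\nabla_{w_k}\ell\|\le Cp_k\sqrt\ell,\qquad |\nabla^2\ell(u,u)|\le C\Big(\sum_kp_k\|u_k\|\Big)^2, \tag{5}$$

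*where $C$ depends only on $B$ and the architecture. Consequently Assumptions 3.1 and 3.2 hold for some $L$, and $p(w)\le(1+\|w\|)^{K-1}$.*

The proof is in Appendix A.4.

### 4.2 Convergence analysis

**Theorem 4.3.** *Let Assumption 4.1 hold, and suppose that*

$$\sum_t\eta_t=\infty,\qquad \sum_t\eta_t^2\,S_t^{\,2^{K+1}-6}<\infty .$$

*Then backpropagation converges almost surely from every initial point. This applies to $\eta_t=ct^{-\alpha}$ for every $c>0$ when $1-1/(2^{K+1}-4)<\alpha\le1$.*

*Proof.* Write $g_k$ for the component of $g(t)$ in layer $k$. We have $\langle w_K,g_K\rangle=\langle\nabla J,s^K\rangle\ge-B$, and (5) gives $\|g_K\|\le C(1+\|w_K\|)$. Hence

$$1+\|w_K(t+1)\|^2\le(1+C\eta_t^2)\big(1+\|w_K(t)\|^2\big)+2B\eta_t .$$

Since $\sum\eta_t^2<\infty$, it follows that $p_{K-1}(w(t))=1+\|w_K(t)\|\le CS_t^{1/2}$.

Suppose $p_k(w(t))\le CS_t^{e_k}$ for all $t$, where $2\le k\le K-1$. By (5), $\|g_k(t)\|\le CS_t^{e_k+1/2}$. Summing the updates gives $\|w_k(t)\|\le CS_t^{e_k+3/2}$, so we may take $e_{k-1}=2e_k+3/2$.

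Starting from $e_{K-1}=1/2$, this yields $e_1=2^{K-1}-3/2$. Thus $\theta_t^2\le C\eta_t^2S_t^{2^{K+1}-6}$ on every run, and Theorem 3.4 applies. ∎

For one hidden layer, this gives almost sure convergence whenever $3/4<\alpha\le1$. For deeper networks the next theorem allows much slower decay.

**Theorem 4.4.** *Let Assumption 4.1 hold. Suppose that $\sum\eta_t=\infty$ and $\eta_t\le c\,t^{-1+1/(2K)}$, with $c\le1$. Then backpropagation converges with probability at least $1-Cc$, where $C$ depends only on $B$, the architecture and $w(1)$.*

*Proof.* We have $S_t\le(2K+1)t^{1/(2K)}$. So (4) holds with $d=K-1$ and $\kappa=(2K+1)^{2K-1}c$. Apply Proposition 4.2 and Theorem 3.5. ∎

## 5 Sharpness of the Exponent

Take a network with two inputs and one unit in each layer:

$$s_1=w_1x_1+bx_2,\qquad s_k=w_k\sigma(s_{k-1}),\qquad y=\sigma(s_K). \tag{6}$$

The loss is $\frac12(y-z)^2$, and all the scalars $b,w_1,\dots,w_K$ are trained. Given $\delta\in(0,1)$, choose the activation and a random variable $X$ in either of two ways:

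- **(I)** $\sigma=\tanh$, and $\mathbb P(X\le r)=r^\delta$ for $0<r\le1$.
- **(II)** $\sigma(s)=\int_0^s(1+r^2)^{-(1+\delta)/2}\,dr$, and $X=1$.

Set $m=\sigma'(1)^K$. Examples have two equally likely types:

- *Type A:* $x=(X,0)$ and $z=\sigma(\infty)$.
- *Type B:* $x=(0,1)$ and $z=\pm m/4$, with a fair random sign.

Assumption 4.1 holds in both cases. Case (I) uses a standard activation, while case (II) uses only three distinct examples.

**Theorem 5.1.** *Let $K\ge2$, $\alpha>1/2$, $\alpha\ge1-1/K$ and $0<\gamma<2K-1-2K\alpha$. For all sufficiently small $\delta$, in either case (I) or case (II), there is a nonempty open set of initial points with the following property. With $\eta_t=ct^{-\alpha}$, and with probability $1-O(c^2)$ as $c\to0$,*

$$\sum_{t\le T}\eta_t\|\nabla f(w(t))\|^2\ge T^\gamma\quad\text{for all large }T .$$

The proof is in Appendix A.5.

**Corollary 5.2.** *Let $K\ge2$, $1/2<\alpha\le1$ and $\eta_t=ct^{-\alpha}$. Consider the problems that satisfy Assumption 4.1.*

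1. *The probability of convergence tends to one as $c\to0$, for every problem with at most $K$ layers and every initial point, if and only if $\alpha\ge1-1/(2K)$.*
2. *If $\alpha<1-1/(2K-1)$, then for some problem with at most $K$ layers and an open set of initial points, $S_T^{-1}\sum_{t\le T}\eta_t\|\nabla f(w(t))\|^2\to\infty$ with probability $1-O(c^2)$.*
3. *Convergence is almost sure for all problems of all depths, all initial points and all $c$ if and only if $\alpha=1$.*

*Proof.* The positive statements are Theorems 4.4 and 4.3.

For the negative statements, let $k=\min\{K,\lfloor1/(1-\alpha)\rfloor\}$. Then $k\ge2$ and $\alpha\ge1-1/k$. If $k<K$, then $1/(1-\alpha)<k+1\le2k-1$, so $\alpha<1-1/(2k-1)$. Hence the assumed upper bound on $\alpha$, in part 1 or part 2, also holds with $k$ in place of $K$.

Apply Theorem 5.1 with $k$ layers. The number $2k-1-2k\alpha$ is positive when $\alpha<1-1/(2k)$. It exceeds $1-\alpha$ when $\alpha<1-1/(2k-1)$, and $S_T=O(T^{1-\alpha})$. This proves parts 1 and 2. Part 3 follows by taking $K$ large. ∎

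## 6 Discussion

The Robbins–Monro rule remains valid for networks when it is applied to the step-size measured in the local norm. Each of the $K-1$ layers after the first can grow almost like $S_t^{1/2}$. The effective step-size can therefore be almost $\eta_tS_t^{K-1}$, and its square summability changes at $\alpha=1-1/(2K)$.

Three finer questions are not settled here.

- Between the exponents of Theorems 4.4 and 4.3, we prove convergence with probability $1-O(c)$. We do not know whether it is almost sure.
- The property shown to fail in Theorem 5.1 is (C2). We have no example in which the loss itself fails to converge.
- Our examples with $\tanh$ have infinitely many inputs, and our finite example has a slowly saturating activation. The critical exponent for $\tanh$ on finite training sets could be smaller.

## Appendix: Proofs of main results

We use the following standard facts.

- **Martingales** [17]. Let $M$ be a square-integrable martingale starting at zero, and let $\langle M\rangle$ be the sum of the conditional variances of its increments. Then $\mathbb P(\sup_t\|M_t\|>r)\le\mathbb E\langle M\rangle_\infty/r^2$. Almost surely, $M_t$ converges where $\langle M\rangle_\infty<\infty$, and $M_t=o(\langle M\rangle_t)$ elsewhere.
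- **Robbins–Siegmund** [14]. Suppose $V_t,a_t,b_t\ge0$ are adapted, $\mathbb E_tV_{t+1}\le(1+a_t)V_t-b_t$, and $\sum a_t<\infty$. Then almost surely $V_t$ converges and $\sum b_t<\infty$.
- **Hardy's inequality** [6]. For $\phi\ge0$, $\int_0^\infty\big(r^{-1}\int_0^r\phi\big)^2dr\le4\int_0^\infty\phi^2$.

We write $\Delta$ for the change of a quantity in one step, and $\xi(t)=g(t)-\nabla f(w(t))$.

### A.1 Proof of Proposition 2.1

An input has type $j\ge0$ with probability $m_j$, where $m_0\ge1/2$. Type $0$ is $(X,0)$, with $X$ as in case (I) of Section 5 and $\delta=1/8$. Type $j\ge1$ is $(r_j,-1)$, with $0<r_j\le1/8$. The numbers $m_j>0$ and $r_j$ are chosen below.

For $s=ax_1+bx_2$, put

$$G=(1-y)\,v\,\operatorname{sech}^2(v\tanh s)\operatorname{sech}^2s .$$

The updates are

$$\Delta a=\eta_tGx_1,\qquad \Delta b=\eta_tGx_2,\qquad 2v\Delta v=\eta_tG\sinh2s .$$

**Preliminary bounds.** As long as $v\ge1$, we have $0\le G\le2v$. So $a$ is non-decreasing, $b$ is non-increasing, and each $q_j:=r_ja-b$ is non-decreasing. Lemma A.1(a) below gives $|v\Delta v|\le2\eta_t$. Therefore

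$$v^2\le25S_t,\qquad a\le12S_t^{3/2}.$$

Monotonicity of the step-sizes gives $\eta_tS_t\le\eta_t+\sum_s\eta_s^2\le0.002$. Hence $\eta_tG\le1/(4v)$.

The contributions of type $0$ to $2a\Delta a$ and to $2v\Delta v$ lie in $[0,4\eta_t]$. Since $av\le60S_t^2$, Lemma A.1(b) shows that each has conditional mean at least $c_0\eta_tS_t^{-1/2}$, for an absolute constant $c_0\in(0,1]$.

Let $\tau$ be the first time at which $b<1/4$ or $v^2<1+c_0\sqrt{S_t}$. The weight $v$ cannot change sign before $\tau$, because $|\Delta v|<1$.

**Choice of the distribution.** Put $\varepsilon_j=2^{-j}/24$. If $t<\tau$ and $|s|>\varepsilon_j$, then

$$G\le8ve^{-v\varepsilon_j}\le C_jS_t^{-2},$$

where $C_j$ depends only on $j$. Choose $m_j$ so that $\sum_{j\ge1}m_j\le1/2$ and $\sum_{j\ge1}m_jC_j\le1/320$.

Next choose $r_j$ so small that

$$t<\tau\ \text{ and }\ r_ja(t)\ge1/8\quad\Longrightarrow\quad v(t)\ge\max\{1/\varepsilon_j,\ j/m_j\}. \tag{7}$$

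This is possible because $a\le12S_t^{3/2}$ and $v^2\ge c_0\sqrt{S_t}$. Neither choice depends on the step-sizes or the initial point.

**The weight $b$ stays above $1/4$.** Consider the steps of type $j\ge1$ before $\tau$ at which $|q_j|\le\varepsilon_j$. At such a step $r_ja\ge1/8$, so $|\Delta b|\le\varepsilon_j$ by (7). The step also raises $q_j$ by at least $|\Delta b|$. Since $q_j$ never decreases, these steps lower $b$ by at most $3\varepsilon_j$ in total. The sum over $j$ is $1/8$.

The other steps before $\tau$ lower $b$ by an expected total of at most

$$\sum_{j\ge1}m_jC_j\sum_t\eta_tS_t^{-2}\le1/160 .$$

With probability at least $0.95$ this total is below $1/8$. In that case $b(t)>1/4$ for all $t\le\tau$.

**The weight $v$ grows.** A step of type $j\ge1$ has $s>-1$, so $\Delta(v^2)\ge-4|\Delta b|$. Up to time $\tau$, the weight $b$ decreases by at most $1$. These steps therefore lower $v^2$ by at most $4$.

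With probability at least $1-16\cdot10^{-6}$, the martingale part of the type $0$ contributions stays above $-1$. Then, for $t\le\tau$,

$$v(t)^2\ge16-4-1+2c_0(\sqrt{S_t}-1)\ge1+c_0\sqrt{S_t}.$$

Together with the previous step, this shows that $\tau=\infty$ with probability at least $0.9$.

**Every cliff is crossed.** On $\{\tau=\infty\}$ we have $a\to\infty$ almost surely. Indeed, the conditional means of the type $0$ contributions to $a^2$ have a divergent sum, and their martingale part converges.

Thus each $q_j$ passes from negative to positive values. Let $t$ be the last time at which $q_j<0$. Then $-1/(2v)\le q_j<0$ and $r_ja\ge1/4-1/32>1/8$. For the input of type $j$ it follows that $G\ge v\operatorname{sech}^4(1/2)\ge v/2$.

All inputs contribute nonnegatively to $\partial f/\partial b$. So at time $t$, (7) gives $\partial f/\partial b\ge m_jv/2\ge j/2$. ∎

### A.2 Proof of Theorem 3.4

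If $\theta_t\le1/L$, then $\|\eta_tg(t)\|\le1$. By Assumption 3.1, the Hessian has norm at most $L^3P_t^2$ along the step. Writing $f_t=f(w(t))$ and $\nabla f_t=\nabla f(w(t))$, we obtain

$$f_{t+1}\le f_t-\eta_t\|\nabla f_t\|^2-\eta_t\langle\nabla f_t,\xi(t)\rangle+L^3\eta_t^2P_t^2\|g(t)\|^2. \tag{8}$$

Consequently

$$\mathbb E_tf_{t+1}\le(1+L^4\theta_t^2)f_t-\eta_t\|\nabla f_t\|^2 .$$

Fix $t_0$, and let $\tau$ be the first $t\ge t_0$ with $\sum_{s=t_0}^t\theta_s^2>L^{-2}$. The Robbins–Siegmund theorem, applied to $f_{t\wedge\tau}$, gives (C1) and (C2) almost surely on $\{\tau=\infty\}$. The union of these events over $t_0$ is $\{\sum\theta_t^2<\infty\}$.

It remains to prove (C3) on this event. The martingale $\sum_t\eta_tP_t\xi(t)$ has conditional variances at most $L\theta_t^2f_t$, so it converges. Since $1/P_t$ is non-increasing, summation by parts gives

$$\sup_{t>s}\Big\|\sum_{r=s}^{t-1}\eta_r\xi(r)\Big\|=o(1/P_s)\qquad(s\to\infty). \tag{9}$$

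Suppose that $\|\nabla f_s\|\ge\varepsilon p(w(s))$ for infinitely many $s$, where $0<\varepsilon\le1$. For such an $s$, take the closed ball about $w(s)$ of radius

$$\rho=\frac{\varepsilon}{2L^3p(w(s))}.$$

In this ball $\|\nabla f\|\ge\varepsilon p(w(s))/2$. By (C2) and $\sum\eta_t=\infty$, the iterates leave the ball. Let $t$ be the first exit time.

For large $s$, (9) implies $\sum_{r=s}^{t-1}\eta_r\|\nabla f_r\|\ge\rho/2$. Hence

$$\sum_{r=s}^{t-1}\eta_r\|\nabla f_r\|^2\ge\frac{\varepsilon^2}{8L^3}.$$

As $s$ can be arbitrarily large, this contradicts (C2). ∎

### A.3 Proof of Theorem 3.5

By enlarging $C$, we may assume that $\kappa$ is small. Put $F=f_1+1$ and

$$D_t=\sum_{s<t}\eta_s\|\nabla f_s\|^2,\qquad \Lambda_t=\sum_{s<t}\eta_s\|\nabla f_s\|,\qquad N_t=\sum_{s<t}\eta_s\xi(s).$$

Let $\tau$ be the first time at which $f_t+D_t>F$ or $\|N_t\|>1$.

**The effective step-sizes before $\tau$.** For $s\le t<\tau$ we have $\|w(s)\|\le\|w(1)\|+1+\Lambda_t$. The Cauchy–Schwarz inequality gives $\Lambda_t^2\le FS_t$. Thus

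$$P_t^4\le C(1+\Lambda_t^{4d})\le C\big(1+\Lambda_t^2S_t^{2d-1}\big),$$

and (4) yields

$$\theta_t^2\le C\kappa\,\eta_t\,\frac{1+\Lambda_t^2}{S_t^2}.$$

Fix $T<\tau$. Let $\phi$ equal $\|\nabla f_s\|$ on $[S_s,S_{s+1})$ for $s<T$, and zero elsewhere. Then $\int\phi^2=D_T\le F$. For $t\le T$ and $r\in[S_t,S_{t+1})$ we have $r^{-1}\int_0^r\phi\ge\Lambda_t/(2S_t)$. Hardy's inequality now gives

$$\sum_{t\le T}\eta_t\Lambda_t^2/S_t^2\le16F .$$

Therefore, on every run,

$$\sum_{t<\tau}\theta_t^2\le C\kappa. \tag{10}$$

**The probability of stopping.** For small $\kappa$, (10) shows that (8) holds at all $t<\tau$. Summing it gives $f_t+D_t\le f_1-M_t+R_t$ for $t\le\tau$, where

$$M_t=\sum_{s<t\wedge\tau}\eta_s\langle\nabla f_s,\xi(s)\rangle,\qquad R_t=L^3\sum_{s<t\wedge\tau}\eta_s^2P_s^2\|g(s)\|^2 .$$

Before $\tau$ we have $\|\nabla f_s\|^2\le\mathbb E_s\|g(s)\|^2\le LFP_s^2$. By (10), the expected total conditional variances of $M_t$ and $N_{t\wedge\tau}$ are at most $C\kappa$. The same bound holds for $\mathbb ER_\infty$.

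If $\tau<\infty$, then $\sup_t\|N_{t\wedge\tau}\|>1$, or $\sup_t|M_t|>1/2$, or $R_\infty>1/2$. The maximal inequality and Markov's inequality give $\mathbb P(\tau<\infty)\le C\kappa$.

On $\{\tau=\infty\}$ we have $D_\infty\le F$, and Theorem 3.4 applies by (10). ∎

### A.4 Proof of Proposition 4.2

A nonnegative function whose Hessian is bounded by $B$ satisfies $\|\nabla J\|^2\le2BJ$. With $J(0,z)\le B$, this gives $J(s,z)\le C(1+\|s\|)^2$. Every $y^k$ is bounded, so the first inequality of (5) follows. We also get $\|\nabla J\|\le C(1+\|w_K\|)$.

Let dots denote derivatives in the direction $u$. Put

$$n_0=0,\qquad n_k=\|u_k\|+(1+\|w_k\|)\,n_{k-1},$$

so that $n_K=\sum_kp_k\|u_k\|$. We have

$$\dot s^k=u_ky^{k-1}+w_k\dot y^{k-1},\qquad \ddot s^k=2u_k\dot y^{k-1}+w_k\ddot y^{k-1},$$

and also $\|\dot y^k\|\le B\|\dot s^k\|$ and $\|\ddot y^k\|\le B(\|\dot s^k\|^2+\|\ddot s^k\|)$. By induction on $k$,

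$$\|\dot s^k\|\le Cn_k,\qquad \|\ddot s^k\|\le Cn_{k-1}n_k\le\frac{Cn_k^2}{1+\|w_k\|},\qquad \|\ddot y^k\|\le Cn_k^2 .$$

Now $\dot\ell=\langle\nabla J,\dot s^K\rangle$ and $\ddot\ell=\nabla^2J(\dot s^K,\dot s^K)+\langle\nabla J,\ddot s^K\rangle$. These give the rest of (5).

The bounds are uniform over examples, so we may differentiate $f$ twice under the expectation. Assumptions 3.1 and 3.2 then follow from three inequalities: $p_k\le p$, $1+\|w_K\|\le p$, and $p(w+u)\le2^{K-1}p(w)$ for $\|u\|\le1$. ∎

### A.5 Proof of Theorem 5.1

Write

$$\Pi=w_2\cdots w_K,\qquad Z=\Pi b,\qquad h=\eta_t\Pi^2,\qquad \varepsilon=K\delta,$$

and take $\delta<1/K$. Throughout, $c$ is sufficiently small, and constants do not depend on $c$. Note that $\sum\eta_t^2=O(c^2)$.

**Step 1: the region.** When all $w_k\ge1$, Lemma A.1(a) gives $|\Delta w_k|\le C\eta_t/w_k$. So the weights remain positive after the step, and

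$$|\Delta\Pi|\le C_1\eta_t\Pi, \tag{11}$$

where $C_1$ depends only on $K$ and $\delta$. Only type A changes $w_1$, and it increases it.

Set $R=\max\{8C_1,1\}/m^2$. Start from any point with

$$w_1>1,\qquad w_k>\sqrt{R+4}\ \ (k\ge2),\qquad |Z|<1/2 .$$

From now on, constants may depend on this point. Let $\tau$ be the first time at which $|Z|>1$, or $w_k^2<R$ for some $k\ge2$.

For $t\le\tau$ we have $w_k(t)^2\le CS_t$. Since $\alpha\ge1-1/K$, we also have $\eta_tS_t^{K-1}\le Cc$. Thus, for $t<\tau$ and each $k\ge2$,

$$R\eta_t\le h\le Cc\,w_k^2/S_t\le1. \tag{12}$$

**Step 2: $Z$ stays bounded.** Let $t<\tau$, and put $\tilde Z=\Pi(t)\,b(t+1)$. For type A, $\tilde Z=Z$. For type B, Lemma A.1(c) gives

$$\tilde Z=Z-h\nu(\mu Z-z)=(1-\lambda)Z+\lambda z/\mu,\qquad \lambda=h\mu\nu\in[m^2h,\,h]. \tag{13}$$

Here $|z/\mu|\le1/4$, so $|\tilde Z|\le1$. By (11), $|Z(t+1)|\le|\tilde Z|+C_1\eta_t$.

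Put $U=(|Z|-1/2)_+$. For type B, (12) and (13) give

$$|\tilde Z|\le U+\tfrac12-\tfrac\lambda4\le U+\tfrac12-2C_1\eta_t .$$

Hence $U(t+1)\le(U\pm C_1\eta_t)_+$, with the plus sign for type A and the minus sign for type B. It follows that

$$\mathbb E_tU(t+1)^2\le U^2+C_1^2\eta_t^2 .$$

Since $U(1)=0$, the event $\{\tau<\infty,\ |Z(\tau)|>1\}$ has probability $O(c^2)$.

**Step 3: the weights grow.** Fix $k\ge2$. By Lemma A.1(b) and $w_j^2\le CS_t$, there is $c_1\in(0,1]$ such that $d_k\ge2c_1S_t^{-\varepsilon}$ before $\tau$. Averaging over both types and over the sign of $z$, and using Lemma A.1(a) and (c), we find

$$\mathbb E_t\Delta(w_k^2)\ge\eta_t(d_k-Z^2),\qquad \mathbb E_t\Delta(b^2)\le\eta_t(h-m^2Z^2).$$

The terms in $Z^2$ cancel in $Y=w_k^2-b^2/m^2$, which is a variant of the balance invariant of [4]:

$$\mathbb E_t\Delta Y\ge\eta_t\big(2c_1S_t^{-\varepsilon}-h/m^2\big).$$

We have $|\Delta Y|\le C\eta_t$. So with probability $1-O(c^2)$, the stopped martingale part of $Y$ stays in $[-1,1]$, for every $k\ge2$. Also $b(t)^2\le1/R\le m^2$ for $t\le\tau$, because $|\tilde Z|\le1$. On this event, for $s\le t\le\tau$,

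$$w_k(t)^2\ge w_k(s)^2-3+\sum_{r=s}^{t-1}\eta_r\big(2c_1S_r^{-\varepsilon}-h(r)/m^2\big). \tag{14}$$

Given $t\le\tau$, let $s\le t$ be the last time at which $w_k(s)^2\ge w_k(1)^2S_s^{1-\varepsilon}$. Such a time exists, since $s=1$ qualifies.

For $s<r<t$, (12) gives $h(r)/m^2\le CcS_r^{-\varepsilon}\le c_1S_r^{-\varepsilon}$. The term $r=s$ in (14), if present, is at least $c_1\eta_sS_s^{-\varepsilon}-1$. Comparing the sum with an integral, we get

$$\begin{aligned}w_k(t)^2&\ge w_k(1)^2S_s^{1-\varepsilon}-4+c_1\big(S_t^{1-\varepsilon}-S_s^{1-\varepsilon}\big)\\&>R+c_1\big(S_t^{1-\varepsilon}-1\big).\end{aligned}$$

Combine this with Step 2. With probability $1-O(c^2)$, we have $\tau=\infty$ and

$$h(t)\ge c_1^{K-1}\eta_tS_t^{(K-1)(1-\varepsilon)}\quad\text{for all }t. \tag{15}$$

**Step 4: the noise keeps the gradient large.** By (13),

$$\mathbb E_t\tilde Z^2\ge(1-h)Z^2+m^4h^2/32 .$$

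By (11), $Z(t+1)^2\ge(1-2C_1\eta_t)\tilde Z^2$. Using $\eta_t\le h$, we obtain for $t<\tau$

$$\mathbb E_t\Delta(Z^2)\ge m^4h^2/64-ChZ^2,\qquad |\Delta(Z^2)|\le Ch .$$

Let $H_T=\sum_{t\le T}h(t)^2$. On the event (15), $H_T$ is at least a positive multiple of $T^{\gamma'}$, with the multiple depending on $c$, where

$$\gamma'=2K-1-2K\alpha-2(K-1)(1-\alpha)\varepsilon .$$

Choose $\delta$ so small that $\gamma'>\gamma$.

The stopped martingale part of $Z^2$ has total conditional variance at most $CH_T$. It is therefore $o(H_T)$ almost surely on this event. Since $0\le Z^2\le1$, summing the drift inequality gives

$$\sum_{t\le T}h(t)Z(t)^2\ge H_T/C\quad\text{for all large }T .$$

Finally, $\partial f/\partial b=\mu\nu\Pi Z/2$, so $\eta_t\|\nabla f\|^2\ge m^4hZ^2/4$. As $\gamma'>\gamma$, the theorem follows. ∎

## Auxiliary results

**Lemma A.1.** *Consider network (6) in case (I) or (II), with all $w_k\ge1$. Put $e(s)=s\sigma'(s)/\sigma(s)$, with $e(0)=1$, and $Q=w_1\cdots w_K$.*

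*(a) We have $0<e\le1$. For $k\ge2$, and also for $k=1$ if $x_2=0$,*

$$w_k\frac{\partial y}{\partial w_k}=y\prod_{j=k}^Ke(s_j).$$

*(b) For the input $(X,0)$,*

$$d_k:=\mathbb E\Big[(\sigma(\infty)-y)\,w_k\frac{\partial y}{\partial w_k}\Big]\ge c'Q^{-2\delta},$$

*where $c'>0$ depends only on $K$ and $\delta$. The integrand is nonnegative.*

*(c) Let the input be $(0,1)$, and put $\Pi=w_2\cdots w_K$ and $Z=\Pi b$. If $|Z|\le1$, then $y=\mu Z$ and $\partial y/\partial b=\nu\Pi$ for some $\mu,\nu\in[m,1]$ that depend only on the weights.*

*Proof.* In both cases $\sigma$ is odd, strictly increasing and concave on $[0,\infty)$, with $\sigma'(0)=1$. Hence

$$0<\sigma'(s)\le\sigma(s)/s\le1. \tag{16}$$

Part (a) follows from (16) and the chain rule.

For part (c), (16) gives $|s_j|\le|Z|\le1$ for every $j$. So $\mu=\prod_j\sigma(s_j)/s_j$ and $\nu=\prod_j\sigma'(s_j)$ both lie in $[m,1]$.

In part (b), nonnegativity follows from (a). In case (I), restrict to the event $1/(2Q)\le X\le1/Q$, which has probability $(1-2^{-\delta})Q^{-\delta}$. On this event $0<s_j\le1$ for every $j$. Therefore $m/2\le y\le\tanh1$ and $\prod_je(s_j)\ge m$. Since $Q\ge1$, the bound follows.

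In case (II), each $s_j$ lies between a positive constant and $Cw_j$. For $s$ bounded below by a positive constant, both $e(s)$ and $\sigma(\infty)-\sigma(s)$ are at least a constant times $s^{-\delta}$. The output $y$ is also bounded below by a positive constant. By (a),

$$d_k\ge c'\,w_K^{-\delta}\prod_{j\ge k}w_j^{-\delta}\ge c'Q^{-2\delta}.\qquad ∎$$
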